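# A Stretched Product Measure Gives the Sharp Langevin Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dewasurendra (2026) showed that the worst-case first-order Wasserstein bias of the unadjusted Langevin algorithm (ULA) has order $\sqrt{\kappa\beta d}$, where $\beta$ is the smoothness and $\kappa$ the condition number. The lower bound uses an invariant-measure expansion and regularity theory for a Poisson equation. The upper bound is a theorem of Pedrotti and Whalley (2026), proved by spectral calculus for the Langevin diffusion.

We prove both bounds by short arguments about a single step of the chain. For all $d\ge2$ and $\kappa\ge2$, the worst-case coefficient satisfies

$$\tfrac1{300}\sqrt{\kappa\beta d}\le\mathfrak B_d(\alpha,\beta)\le(1+\sqrt5)\sqrt{\kappa\beta d}.$$

The hard target is a product of identical scalar laws, stretched along the diagonal. Its mean bias is read off from the defect in detailed balance. The upper bound couples one ULA step with one Gibbs step. Neither argument needs a diffusion, a Poisson equation, or spectral theory of the generator.

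## 1 Introduction

Consider a target $\pi\propto e^{-V}$ on $\mathbb R^d$ whose potential $V\in C^2$ satisfies

$$\alpha I\preceq\nabla^2V\preceq\beta I,\qquad \alpha>0,\qquad\kappa=\beta/\alpha.\tag{1}$$

Write $P_h$ for the kernel of the ULA update

$$x\longmapsto x-h\nabla V(x)+\sqrt{2h}\,Z,\qquad Z\sim N(0,I).\tag{2}$$

Throughout, $0<h\le1/\beta$. The map $x\mapsto x-h\nabla V(x)$ is then $(1-\alpha h)$-Lipschitz, so two chains driven by the same noise give

$$W_p(\mu P_h,\nu P_h)\le(1-\alpha h)W_p(\mu,\nu),\qquad p=1,2.\tag{3}$$

Hence $P_h$ has a unique invariant law $\widehat\pi_h$, and this law has a finite second moment.

Pedrotti and Whalley (2026) proved $W_2(\widehat\pi_h,\pi)\le6h\sqrt{\kappa\beta d}$. Dewasurendra (2026, Theorem 2) showed that this order is attained. For $d\ge4$ and $\kappa\ge8$, that paper constructs a smooth potential with best Hessian constants $\alpha,\beta$ and

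$$\liminf_{h\downarrow0}\frac{W_2(\widehat\pi_h,\pi)}h\ge\frac1{1280}\sqrt{\kappa\beta\lfloor(d-2)/2\rfloor}.\tag{4}$$

Together these two papers form the only proof of the two-sided estimate that we know.

We give a self-contained proof with better constants and a wider range of $d$ and $\kappa$. It rests on three observations.

1. After an explicit tilt of $\pi$, the defect in detailed balance for ULA is a trapezoidal-rule error plus a Laplacian increment. Their leading expectations cancel, which identifies the mean bias.
2. For a linear image of a product measure, that bias is determined by one scalar covariance. Stretching the diagonal supplies $\sqrt\kappa$, $\sqrt d$, and the exact Hessian constants at once.
3. A Gibbs step that preserves $\pi$ is an implicit Euler step whose noise is exactly centered and nearly Gaussian. Coupling this noise to the ULA noise gives the upper bound.

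Table 1 shows what these observations replace. Beyond calculus, we quote only the classical transport facts stated in Appendix B, none of which concerns ULA.

*Table 1: Ingredients of the two-sided estimate.*

| Step | Earlier proof | This paper |
|---|---|---|
| Mean-bias formula | Cited weak expansion, checked using Poisson regularity, uniform moments, and an a priori bias bound | One Taylor expansion and (3) |
| Hard target | Planar blocks, Schur complements, Gaussian comparison, two anchor coordinates, tensorization | One scalar law and one linear map |
| Upper bound | Diffusion coupling, spectrally defined Poisson corrector, smoothing of $V$ | One Gibbs step, with corrector $h\nabla V$ |

**Relation to earlier lower bounds.** Detecting the bias through the mean, and amplifying it by a trigonometric coupling of soft and stiff directions, are ideas of Dewasurendra (2026). For $d=2$ our potential is that paper's block with different constants. The new point is that suitable constants make the block a product measure in oblique coordinates. Chen, Pedrotti, and Whalley (2026) use sums of ridge functions with random directions to show that the mean bias can grow with dimension.

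The mean-bias formula is also known. It belongs to the expansion theory of Talay and Tubaro (1990) and follows from Chen, Cheng, Niles-Weed, and Weare (2026, Proposition 3.1). Our derivation combines two familiar devices: approximately invariant densities (Kopec, 2015) and Taylor expansion of the Metropolis ratio (Roberts and Rosenthal, 1998; Fathi and Stoltz, 2015).

**Relation to earlier upper bounds.** From Pedrotti and Whalley (2026) we take the plan of shifting the coupling error so that the remaining local error is centered, and the convexity estimate (17). We replace their diffusion by the proximal sampler of Lee, Shen, and Tian (2021), for which the shift is explicit. Liang and Chen (2022) noted that ULA can be viewed as this sampler with a linearized potential.

## 2 First-order bias from detailed balance

We begin with the formula for the mean. Define the probability density

$$\mu_h\propto e^{-V+hq},\qquad q=\tfrac14\|\nabla V\|^2-\tfrac12\Delta V.\tag{5}$$

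Here $q$ is the known first density correction, but we use (5) only as a definition. In this section and Appendix A, $h$ is small, and constants may depend on $V$ but not on $h$ or $x$. Since $|q(x)|\le C(1+\|x\|^2)$, we have $\mu_h(x)\le Ce^{-\alpha\|x\|^2/4}$.

**Proposition 1** (Mean bias)**.** *Suppose $V$ satisfies (1) and is a quadratic plus a smooth function whose derivatives of orders one to five are bounded. Then*

$$\mathbb E_{\widehat\pi_h}X-\mathbb E_\pi X=-\frac h4\operatorname{Cov}_\pi(X,\Delta V)+O(h^{3/2}).\tag{6}$$

*Proof.* The transition density $p_h(x,y)$ is a constant multiple of $\exp(-\|y-x+h\nabla V(x)\|^2/(4h))$. On expanding the square, the term $\frac h4\|\nabla V(x)\|^2$ cancels against the one in (5). Therefore

$$\mu_h(y)\,p_h(y,x)=\mu_h(x)\,p_h(x,y)\,e^{S(x,y)},$$

where

$$\begin{aligned}S(x,y)={}&\tfrac12\langle y-x,\nabla V(x)+\nabla V(y)\rangle-\{V(y)-V(x)\}\\&-\tfrac h2\{\Delta V(y)-\Delta V(x)\}.\end{aligned}\tag{7}$$

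Integrating over $y$ gives the exact identity

$$(\mu_hP_h)(x)=\mu_h(x)\,\mathbb E\,e^{S(x,x+\delta)},\qquad\delta=b+\sqrt{2h}\,Z,\quad b=-h\nabla V(x).\tag{8}$$

Write $\nabla^kf[v]$ for the $k$th derivative of $f$ at $x$ in the direction $v$. Taylor's theorem gives

$$\begin{aligned}S(x,x+\delta)={}&\tfrac1{12}\{\nabla^3V[\delta]-6h\nabla\Delta V[\delta]\}\\&+\tfrac1{24}\{\nabla^4V[\delta]-6h\nabla^2\Delta V[\delta]\}+O(\|\delta\|^5+h\|\delta\|^3).\end{aligned}\tag{9}$$

The two braces have expectations $\nabla^3V[b]$ and $\nabla^4V[b]+6h\nabla^2\Delta V[b]$. Both are of order $h^3$, so

$$\big|\mathbb E\,e^{S(x,x+\delta)}-1\big|\le Ch^{5/2}e^{C\|x\|}.\tag{10}$$

Appendix A lists the Gaussian moments and checks the remainder in (10).

By (8), (10), and the Gaussian tail of $\mu_h$,

$$W_1(\mu_h,\mu_hP_h)\le\int\|x\|\,|\mu_hP_h-\mu_h|(x)\,dx\le Ch^{5/2}.$$

The triangle inequality and (3) give $\alpha h\,W_1(\mu_h,\widehat\pi_h)\le W_1(\mu_h,\mu_hP_h)$. The means of $\widehat\pi_h$ and $\mu_h$ thus differ by $O(h^{3/2})$.

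Differentiating (5) in $h$ under the integral sign gives

$$\mathbb E_{\mu_h}X=\mathbb E_\pi X+h\operatorname{Cov}_\pi(X,q)+O(h^2).$$

Finally, integration by parts and $\mathbb E_\pi\nabla V=0$ yield

$$\operatorname{Cov}_\pi(X,\|\nabla V\|^2)=\mathbb E_\pi[\nabla V+(X-\mathbb E_\pi X)\Delta V]=\operatorname{Cov}_\pi(X,\Delta V).$$

Hence $\operatorname{Cov}_\pi(X,q)=-\frac14\operatorname{Cov}_\pi(X,\Delta V)$. ∎

## 3 The worst-case coefficient

Denote by $\mathcal V_d(\alpha,\beta)$ the set of $C^\infty$ potentials for which $\alpha$ and $\beta$ are the best constants in (1), and put

$$\mathfrak B_d(\alpha,\beta)=\sup_{V\in\mathcal V_d(\alpha,\beta)}\ \liminf_{h\downarrow0}\frac{W_2(\widehat\pi_h,\pi)}h.$$

**Theorem 2** (Two-sided bias estimate)**.** *For $d\ge2$ and $\kappa\ge2$,*

$$\frac1{300}\sqrt{\kappa\beta d}\le\mathfrak B_d(\alpha,\beta)\le(1+\sqrt5)\sqrt{\kappa\beta d}.\tag{11}$$

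The left side exceeds the bound in (4), and $1+\sqrt5<6$. Theorem 2 therefore contains Theorem 2 of Dewasurendra (2026). We prove the lower bound here and the upper bound in Section 4.

Let $\mathbf 1=(1,\dots,1)$. Let $A$ be the symmetric matrix that multiplies $\mathbf 1$ by $\sqrt{3\alpha/2}$ and every vector orthogonal to $\mathbf 1$ by $\sqrt{3\beta/4}$. Our potential is

$$V(x)=\sum_{i=1}^dw\big((Ax)_i\big),\qquad w(t)=\frac{t^2}2+\frac{\sin t}3.\tag{12}$$

**Lemma 3** (Exact curvature and a scalar covariance)**.** *The potential (12) belongs to $\mathcal V_d(\alpha,\beta)$. If $T$ has density proportional to $e^{-w}$, then*

$$c:=\operatorname{Cov}(T,\sin T)\ge\frac2{15}.$$

*Proof.* Since $w''=1-\frac13\sin$ ranges over $[\frac23,\frac43]$,

$$\tfrac23A^2\preceq\nabla^2V(x)=A\operatorname{diag}\big(w''((Ax)_i)\big)A\preceq\tfrac43A^2.$$

Each side is attained when $Ax$ is a suitable multiple of $\mathbf 1$. Because $\kappa\ge2$ and $d\ge2$, the least eigenvalue of $\frac23A^2$ is $\alpha$ and the greatest eigenvalue of $\frac43A^2$ is $\beta$.

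Integration by parts gives $\mathbb E[f(T)(T+\frac13\cos T)]=\mathbb Ef'(T)$. Taking $f(t)=t$, we find

$$\mathbb ET^2=1-\tfrac13\mathbb E[T\cos T]\le1+\tfrac16(1+\mathbb ET^2).$$

Thus $\mathbb ET^2\le\frac75$ and $\mathbb E\cos T\ge1-\frac12\mathbb ET^2\ge\frac3{10}$. Also $\operatorname{Cov}(\cos T,\sin T)\le\frac12\mathbb E[\cos^2T+\sin^2T]=\frac12$. Taking $f(t)=\sin t-\mathbb E\sin T$ now gives

$$c=\mathbb E\cos T-\tfrac13\operatorname{Cov}(\cos T,\sin T)\ge\tfrac3{10}-\tfrac16=\tfrac2{15}.\qquad∎$$

*Proof of the lower bound in Theorem 2.* Under $\pi$, the coordinates of $U=AX$ are independent copies of $T$. All diagonal entries of $A^2$ equal

$$\sigma^2=\frac{3\alpha}{2d}+\frac{3\beta}4\Big(1-\frac1d\Big)\ge\frac{3\beta}8,$$

so $\Delta V(X)=\sigma^2\sum_i(1-\frac13\sin U_i)$. By independence,

$$-\frac14\operatorname{Cov}_\pi(X,\Delta V)=\frac{\sigma^2c}{12}A^{-1}\mathbf 1=\frac{\sigma^2c}{12}\sqrt{\frac2{3\alpha}}\;\mathbf 1.$$

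The distance $W_2$ dominates the distance between means. Proposition 1 and Lemma 3 therefore give

$$\liminf_{h\downarrow0}\frac{W_2(\widehat\pi_h,\pi)}h\ge\frac\beta{240}\sqrt{\frac{2d}{3\alpha}}>\frac1{300}\sqrt{\kappa\beta d}.\qquad∎\tag{13}$$

## 4 A matching upper bound

In this section $V$ is any $C^2$ potential satisfying (1). The next result implies the upper bound in (11).

**Proposition 4** (Nonasymptotic bias)**.** *For $0<h\le1/\beta$,*

$$W_2(\widehat\pi_h,\pi)\le(1+\sqrt{5\kappa})\,h\sqrt{\beta d}.$$

We first describe the noise that a Gibbs step produces.

**Lemma 5** (A nearly Gaussian score)**.** *Let $\phi\in C^2(\mathbb R^d)$ satisfy $0\preceq\nabla^2\phi\preceq\lambda I$, and let $\xi$ have density proportional to $e^{-\|z\|^2/2-\phi(z)}$. Then $\eta=\xi+\nabla\phi(\xi)$ satisfies*

$$\mathbb E\eta=0,\qquad W_2\big(\operatorname{Law}(\eta),N(0,I)\big)\le2\lambda\sqrt d.$$

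*Proof.* Put $m=\mathbb E\xi$. Integration by parts gives $\mathbb E\eta=0$ and

$$d=\mathbb E\langle\xi-m,\eta\rangle=\mathbb E\|\xi-m\|^2+\mathbb E\langle\xi-m,\nabla\phi(\xi)-\nabla\phi(m)\rangle.$$

The last term is nonnegative, so $\mathbb E\|\xi-m\|^2\le d$. The mean of $\nabla\phi(\xi)$ is $-m$, and a mean minimizes mean squared distance. Hence

$$J:=\mathbb E\|\nabla\phi(\xi)+m\|^2\le\mathbb E\|\nabla\phi(\xi)-\nabla\phi(m)\|^2\le\lambda^2d.$$

By definition, $\eta$ is at $L^2$ distance $\sqrt J$ from $\xi-m$. Moreover, the log-density of $\xi$ relative to $N(m,I)$ has gradient $-(\nabla\phi+m)$. The Gaussian inequality (18) thus puts the law of $\xi-m$ within $W_2$ distance $\sqrt J$ of $N(0,I)$. The triangle inequality finishes the proof. ∎

*Proof of Proposition 4.* Set $F(x)=x+h\nabla V(x)$ and

$$D^2=\inf\big\{\mathbb E\|F(X)-\widehat X\|^2:\ X\sim\pi,\ \widehat X\sim\widehat\pi_h\big\}<\infty.$$

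From any such pair $(X,\widehat X)$ we build another.

Let $Y=X+\sqrt h\,Z$, where $Z$ is an independent standard Gaussian. Given $Y=y$, the density of $X$ is proportional to $e^{-V(x)-\|x-y\|^2/(2h)}$. This is the law of $y+\sqrt h\,\xi$, where $\xi$ is as in Lemma 5 with

$$\phi(z)=V(y+\sqrt h\,z),\qquad\lambda=\beta h.$$

Conditionally on $(X,\widehat X,Z)$, draw $\xi$ from this law with $y=Y$, together with a standard Gaussian $Z'$ optimally coupled to $\eta$. The coupling can be chosen measurably in $y$ (Appendix B). Put

$$X'=Y+\sqrt h\,\xi,\qquad\widehat X'=\widehat X-h\nabla V(\widehat X)+\sqrt h\,(Z+Z').\tag{14}$$

Then $X'\sim\pi$, because $X'$ and $X$ have the same conditional law given $Y$. The conditional law of $Z'$ is always $N(0,I)$, so $Z'$ is independent of $(X,\widehat X,Z)$. Thus $\widehat X'$ is a ULA update of $\widehat X$ and has law $\widehat\pi_h$.

Since $h\nabla V(X')=\sqrt h\,\nabla\phi(\xi)$, we have $F(X')=X+\sqrt h\,(Z+\eta)$. Subtracting $\widehat X'$ gives

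$$F(X')-\widehat X'=\{X-\widehat X+h\nabla V(\widehat X)\}+\sqrt h\,(\eta-Z').\tag{15}$$

Given $(X,\widehat X,Z)$, the last term has mean zero and second moment at most $4\beta^2h^3d$, by Lemma 5. Consequently

$$D^2\le\mathbb E\|X-\widehat X+h\nabla V(\widehat X)\|^2+4\beta^2h^3d.\tag{16}$$

Averaging the Hessian along a segment, write $h\nabla V(X)-h\nabla V(\widehat X)=M(X-\widehat X)$, where $M$ is symmetric and $\alpha hI\preceq M\preceq\beta hI\preceq I$. Then

$$X-\widehat X+h\nabla V(\widehat X)=(I-M)\big(F(X)-\widehat X\big)+M\big(h\nabla V(X)\big).$$

In an eigenbasis of $M$, each coordinate on the right is a convex combination. Convexity of the square gives

$$\|X-\widehat X+h\nabla V(\widehat X)\|^2\le(1-\alpha h)\|F(X)-\widehat X\|^2+\beta h^3\|\nabla V(X)\|^2.\tag{17}$$

Integration by parts gives $\mathbb E_\pi\|\nabla V\|^2=\mathbb E_\pi\Delta V\le\beta d$. Insert (17) into (16) and take the infimum over $(X,\widehat X)$ to obtain

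$$D^2\le(1-\alpha h)D^2+5\beta^2h^3d.$$

Thus $D\le h\sqrt{5\kappa\beta d}$. Since $F(X)-X$ has $L^2$ norm at most $h\sqrt{\beta d}$, we conclude that $W_2(\widehat\pi_h,\pi)\le D+h\sqrt{\beta d}$. ∎

This completes the proof of Theorem 2.

## 5 Consequence for iteration complexity

Dewasurendra (2026, Theorem 6) converts stationary bias into a lower bound on running time by displacing a slow Gaussian coordinate. The same device works for our target, and we include a condensed form of that argument.

Fix $d\ge3$, $\kappa\ge2$, and $R>0$. Let $V$, $\pi$, and $\widehat\pi_h$ refer to (12) in dimension $d-1$. Run ULA for the target $\Pi=\pi\otimes N(0,1/\alpha)$, starting from $\pi\otimes N(R/\sqrt\alpha,1/\alpha)$. Write $\nu_{h,k}$ for the law after $k$ steps of size $h$.

**Corollary 6** (Constant-step complexity)**.** *If $\epsilon_n\downarrow0$, $0<h_n\le1/\beta$, and $\sqrt\alpha\,W_2(\nu_{h_n,k_n},\Pi)\le\epsilon_n$, then*

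$$\liminf_{n\to\infty}\frac{k_n\epsilon_n}{\kappa\sqrt{d-1}\,\log(R/\epsilon_n)}\ge\frac1{300}.$$

*Proof.* The mean of the last coordinate shows that $(1-\alpha h_n)^{k_n}\le\epsilon_n/R$. Put $b_n=\sqrt\alpha\,W_2(\widehat\pi_{h_n},\pi)$. On the other coordinates, (3) and the triangle inequality give $b_n\le\epsilon_n+b_n\epsilon_n/R$. Hence $b_n\le(1+o(1))\epsilon_n$, and $\widehat\pi_{h_n}\to\pi$ in $W_2$.

Stationarity of the second moment under (2) reads

$$\tfrac12h_n\,\mathbb E_{\widehat\pi_{h_n}}\|\nabla V\|^2=\mathbb E_{\widehat\pi_{h_n}}\langle X,\nabla V\rangle-(d-1).$$

Both expectations converge to their values under $\pi$. The one on the left has a positive limit, and the one on the right tends to $d-1$. So $h_n\to0$.

Now (13) gives $b_n\ge\beta h_n\sqrt{d-1}/300$ for large $n$. Therefore

$$-\log(1-\alpha h_n)=(1+o(1))\alpha h_n\le\frac{(300+o(1))\epsilon_n}{\kappa\sqrt{d-1}}.$$

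The claim follows from $-k_n\log(1-\alpha h_n)\ge\log(R/\epsilon_n)$. ∎

## 6 Discussion

The coordinates $U=AX$ show where the factors come from. ULA shifts the mean of each $U_i$ by the same amount, of order $\beta h$, so the total shift has length of order $\beta h\sqrt d$ and points along $\mathbf 1$. Returning to $X$ multiplies that direction by a factor of order $\alpha^{-1/2}$. A single soft direction thus suffices: at every point, $d-1$ eigenvalues of the Hessian of (12) lie in $[\beta/2,\beta]$.

The lower bound has the same asymptotic scope as (4). It holds as $h\downarrow0$ with $d$ and $\kappa$ fixed, and we have not tracked how the remainder in (6) depends on them. The upper bound holds for every $h\le1/\beta$.

## A Moments and remainder in Proposition 1

Odd moments of $Z$ vanish, $\mathbb EZ_iZ_j=\mathbb 1_{i=j}$, and the fourth moment is the sum over the three pairings. For $\delta=b+\sqrt{2h}\,Z$ this gives

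$$\begin{aligned}\mathbb E\,\nabla\Delta V[\delta]&=\nabla\Delta V[b],\\\mathbb E\,\nabla^3V[\delta]&=\nabla^3V[b]+6h\nabla\Delta V[b],\\\mathbb E\,\nabla^2\Delta V[\delta]&=\nabla^2\Delta V[b]+2h\Delta^2V,\\\mathbb E\,\nabla^4V[\delta]&=\nabla^4V[b]+12h\nabla^2\Delta V[b]+12h^2\Delta^2V.\end{aligned}$$

The expectations stated after (9) follow by subtraction.

Let $h\le1$ and $\rho=1+\|x\|+\|Z\|$, and abbreviate $S=S(x,x+\delta)$. We have $\|b\|\le Ch(1+\|x\|)$ and $\|\delta\|\le C\sqrt h\,\rho$. The derivatives of $V$ of orders three to five are bounded, so (9) yields

$$|\mathbb ES|\le Ch^{5/2}\,\mathbb E\rho^5,\qquad|S|\le Ch^{3/2}\rho^5.$$

For fixed $x,y$, the expression (7) is linear in $V$ and vanishes on quadratics. The nonquadratic part of $V$ has bounded gradient and Laplacian, so also $|S|\le C(\|\delta\|+h)\le C\rho$. Therefore

$$|e^S-1-S|\le S^2e^{|S|}\le Ch^3\rho^{10}e^{C\rho}.$$

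Since $\|Z\|$ has all exponential moments, taking expectations proves (10).

## B Classical facts used

All integrations by parts above pair functions of polynomial growth with densities having Gaussian tails, so no boundary terms arise. We also use the following results.

1. Laws with finite second moment form a complete metric space under $W_2$. Convergence in $W_2$ implies convergence of the integrals of continuous functions of at most quadratic growth (Villani, 2009, Theorems 6.18 and 6.9).

2. For laws with finite first moment, $W_1(\mu,\nu)\le\int\|x\|\,d|\mu-\nu|$ (Villani, 2009, Theorem 6.15).

3. If $\gamma=N(m,I)$ and $\mu$ has a positive $C^1$ density, then
$$W_2^2(\mu,\gamma)\le2\operatorname{KL}(\mu\,\|\,\gamma)\le\int\Big\|\nabla\log\frac{d\mu}{d\gamma}\Big\|^2d\mu.\tag{18}$$
The first inequality is due to Talagrand (1996) and the second to Gross (1975).

4. If two laws on $\mathbb R^d$ depend measurably on a parameter, an optimal coupling for the quadratic cost can be chosen measurably in that parameter (Villani, 2009, Corollary 5.22). For (14), we apply this to $(\eta,Z')$ with parameter $y$. We then recover $\xi$ from $y+\sqrt h\,\xi=F^{-1}(y+\sqrt h\,\eta)$. The map $F$ is a homeomorphism because it is the gradient of a strongly convex $C^2$ function.
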